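\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[font=small]{caption}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ee}{\bm{e}}
\newcommand{\uu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\ww}{\bm{w}}
\newcommand{\xx}{\bm{x}}
\newcommand{\yy}{\bm{y}}
\newcommand{\zz}{\bm{z}}
\newcommand{\sg}{\bm{s}}
\newcommand{\GG}{\bm{G}}
\newcommand{\II}{\bm{I}}
\newcommand{\MM}{\bm{M}}
\newcommand{\xs}{\bm{x}^{\star}}

\title{\textbf{A Short Proof of Primal Acceleration for Newton's Method}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Doikov recently showed that a regularized Newton method with momentum, which solves one linear system per iteration, converges at the rate $O(1/k^3)$ on convex functions with Lipschitz Hessian. We give a shorter proof of this theorem, with the same hypotheses and constants. We write the usual one-step inequality at the projection of the new prox center onto a ball around the solution. This one inequality shows both that the projection is inactive and that the potential does not increase. Neither the exact proximal point nor the local quadratic convergence of Newton's method is needed. The argument extends to the inexact composite method in Bregman geometry, where it raises the constant in the step-size condition from $2/5$ to $1/2$.
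\end{abstract}

\section{Introduction}

We are interested in the problem
\begin{equation}\label{Problem}
f^{\star} \;=\; \min_{\xx \in \R^n} f(\xx),
\end{equation}
where $f$ is convex, has a minimizer $\xs$, and has an $L_2$-Lipschitz Hessian for some $L_2 > 0$. The norm $\|\cdot\|$ is Euclidean until Section~\ref{SecBregman}.

The \emph{primal accelerated Newton method} of Doikov~\cite{Doikov26} starts from $\yy_0 = \xx_0$ and repeats
\begin{equation}\label{Method}
\left.
\begin{aligned}
\xx_{k+1} &= \yy_k - \bigl(\nabla^2 f(\yy_k) + \tfrac{1}{\alpha_k}\II\bigr)^{-1}\nabla f(\yy_k)\\[4pt]
\yy_{k+1} &= \xx_{k+1} + \beta_k(\xx_{k+1} - \xx_k)
\end{aligned}
\;\right\}, \qquad k \ge 0.
\end{equation}
Given $R \ge \|\xx_0 - \xs\|$, the main theorem of~\cite{Doikov26} provides parameters $\alpha_k, \beta_k$, fixed in advance, for which $f(\xx_k) - f^{\star} = O(L_2R^3/k^3)$.

The analysis has to overcome a circularity. It tracks a potential that includes the squared distance from an auxiliary point $\vv_k$, the prox center, to $\xs$. A standard computation shows that the potential does not increase if the \emph{next} center $\vv_{k+1}$ lies within distance $R$ of $\xs$. But the natural way to obtain this distance bound is from the potential itself.

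In~\cite{Doikov26} the distance is bounded by a second argument. It introduces the exact solution of a proximal subproblem, locates that solution by strong convexity, and compares it with $\vv_{k+1}$ through the local theory of Newton's method. We show that this second argument can be removed entirely (Table~\ref{TableProofs}).

\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lcc}
\toprule
Ingredient & Proof in~\cite{Doikov26} & This paper\\
\midrule
Convexity and expansion of the square & at $\vv_{k+1}$, (20) & at $\ww$\\
Taylor bound for the gradient & at $\vv_{k+1}$, (15) & at $\ww$\\
Exact proximal point $\vv_k^{\star}$ and its stationarity & (12) & not used\\
Distance bounds for $\vv_k^{\star}$ by strong convexity & (19) & not used\\
Quadratic convergence of the Newton step to $\vv_k^{\star}$ & (13) & not used\\
Maximization over a disc, to combine the two bounds & after (21) & not used\\
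\bottomrule
\end{tabular}
\caption{The two proofs of Theorem~\ref{ThMain}. Equation numbers refer to~\cite{Doikov26}. The point $\ww$ is the projection of $\vv_{k+1}$ onto the ball of radius $R$ around $\xs$.}
\label{TableProofs}
\end{table}

\paragraph{Related Literature.}
For problem~\eqref{Problem}, cubic regularization gives the global rate $O(1/k^2)$~\cite{NP06}. Gradient regularization gives the same rate with one linear system per step~\cite{Mishchenko23,DN24}. Nesterov~\cite{Nesterov08} accelerated the cubic method to $O(1/k^3)$. The best possible rate is $O(1/k^{7/2})$~\cite{ASS19}. It was reached up to a logarithmic factor in~\cite{MS13}, and without that factor in~\cite{KG22,CHJJS22}.

Method~\eqref{Method} grew out of the contracting proximal methods of Doikov and Nesterov~\cite{DN20}, where the contracted objective used below originates. The Extra-Newton method~\cite{AKC22} reaches $O(1/k^3)$ using quadratic models and an extragradient step. It works over a bounded set, as does the recent stochastic contracting method of~\cite{Agafonov26}. In that setting the diameter bounds every distance to $\xs$, so the circularity does not arise.

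The closest work is~\cite{Doikov26}, which contains the only earlier proof of the theorem that we know. We take from it the algorithm, its reparametrization, the potential, and the inexactness criterion. When $\ww = \vv_{k+1}$, our one-step inequality is also the one derived there.

The localization device is classical too. To show that the minimizer of a convex function lies in a ball, one examines the point where the segment from the center to the minimizer would leave the ball. Hjort and Pollard~\cite[Lemma~2]{HP93}, for example, use it to analyze statistical estimators.

\paragraph{Contributions.}
Our observation is that the one-step inequality remains valid at this exit point, and gains a strictly positive term there because the Newton model is strongly convex. The potential leaves no room for such a term. Hence there is no exit point, and the same inequality completes the induction.

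Section~\ref{SecProx} recalls the form of the method with prox centers. Section~\ref{SecStep} records the Taylor expansion, and Section~\ref{SecRate} proves the main theorem, \cite[Theorem~1]{Doikov26}. Section~\ref{SecBregman} proves its extension, \cite[Theorem~2]{Doikov26}, under a weaker step-size condition. No result of~\cite{Doikov26} is assumed.

\section{The Method in Prox-Center Form}
\label{SecProx}

Given positive numbers $a_1, a_2, \dots$, put $A_0 := 0$, $A_{k+1} := A_k + a_{k+1}$, and $\gamma_k := a_{k+1}/A_{k+1} \in (0,1]$. Starting from $\vv_0 = \xx_0$, define for $k \ge 0$
\begin{equation}\label{Scheme}
\boxed{\;
\begin{aligned}
\yy_k &:= \gamma_k \vv_k + (1-\gamma_k)\xx_k,\\
\vv_{k+1} &:= \vv_k - a_{k+1}\MM_k^{-1}\nabla f(\yy_k),
\qquad \MM_k := \II + a_{k+1}\gamma_k\nabla^2 f(\yy_k),\\
\xx_{k+1} &:= \gamma_k \vv_{k+1} + (1-\gamma_k)\xx_k.
\end{aligned}\;}
\end{equation}
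The matrix $\MM_k$ is positive definite because $f$ is convex. The first and third lines give
\[
\xx_{k+1} - \yy_k = \gamma_k(\vv_{k+1} - \vv_k),
\qquad
\yy_{k+1} - \xx_{k+1} = \gamma_{k+1}\bigl(\tfrac{1}{\gamma_k} - 1\bigr)(\xx_{k+1} - \xx_k).
\]
Thus~\eqref{Scheme} is method~\eqref{Method} with
\begin{equation}\label{AlphaBeta}
\alpha_k = a_{k+1}\gamma_k, \qquad \beta_k = \gamma_{k+1}\bigl(\tfrac{1}{\gamma_k} - 1\bigr).
\end{equation}

\section{Taylor Expansion for One Step}
\label{SecStep}

Integrating the Hessian along a segment gives the usual estimate
\begin{equation}\label{Taylor}
\|\nabla f(\zz) - \nabla f(\yy) - \nabla^2 f(\yy)(\zz - \yy)\| \;\le\; \tfrac{L_2}{2}\|\zz - \yy\|^2.
\end{equation}
Define the contracted residual and its smoothness constant by
\[
\varphi_k(\ww) := A_{k+1}\bigl[f\bigl(\gamma_k\ww + (1-\gamma_k)\xx_k\bigr) - f^{\star}\bigr],
\qquad
\ell_k := a_{k+1}\gamma_k^2L_2 = \frac{a_{k+1}^3}{A_{k+1}^2}L_2.
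\]
The function $\varphi_k$ is convex and nonnegative, and $\nabla\varphi_k(\ww) = a_{k+1}\nabla f\bigl(\yy_k + \gamma_k(\ww - \vv_k)\bigr)$. Expand this gradient around $\yy_k$ by~\eqref{Taylor}, and substitute $a_{k+1}\nabla f(\yy_k) = \MM_k(\vv_k - \vv_{k+1})$ from~\eqref{Scheme}. For \emph{every} $\ww \in \R^n$ we obtain
\begin{equation}\label{Expansion}
\nabla\varphi_k(\ww) + \ww - \vv_k \;=\; \MM_k(\ww - \vv_{k+1}) + \ee,
\qquad \text{where } \|\ee\| \le \tfrac{\ell_k}{2}\|\ww - \vv_k\|^2.
\end{equation}

\section{Proof of the Accelerated Rate}
\label{SecRate}

\begin{theorem}[{Doikov~\cite[Theorem~1]{Doikov26}}]\label{ThMain}
Let $R > 0$ satisfy $R \ge \|\xx_0 - \xs\|$, and suppose that
\begin{equation}\label{StepSize}
\frac{a_{k+1}^3}{A_{k+1}^2} \;\le\; \frac{1}{L_2R}, \qquad k \ge 0.
\end{equation}
Then, for all $k \ge 0$, the iterates~\eqref{Scheme} satisfy
\[
E_k \;:=\; \tfrac12\|\vv_k - \xs\|^2 + A_k\bigl(f(\xx_k) - f^{\star}\bigr) \;\le\; \tfrac12\|\xx_0 - \xs\|^2.
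\]
\end{theorem}

\begin{proof}
Since $E_0 = \frac12\|\xx_0 - \xs\|^2 \le \frac12R^2$, it suffices to show that $E_k \le \frac12R^2$ implies $E_{k+1} \le E_k$.

Let $\ww$ be the projection of $\vv_{k+1}$ onto the closed ball of radius $R$ around $\xs$. Using the convexity of $f$, then the convexity of $\varphi_k$, and then expanding the square, we get
\begin{align}
E_k &\ge \tfrac12\|\vv_k - \xs\|^2 + \varphi_k(\xs) \notag\\
&\ge \tfrac12\|\vv_k - \xs\|^2 + \varphi_k(\ww) + \la\nabla\varphi_k(\ww), \xs - \ww\ra \notag\\
&= \tfrac12\|\ww - \xs\|^2 + \varphi_k(\ww) + \tfrac12\|\ww - \vv_k\|^2 + \la\nabla\varphi_k(\ww) + \ww - \vv_k, \xs - \ww\ra \notag\\
&\ge \tfrac12\|\ww - \xs\|^2 + \varphi_k(\ww) + \la\MM_k(\vv_{k+1} - \ww), \ww - \xs\ra. \label{Key}
\end{align}
The last step is~\eqref{Expansion}, since $|\la\ee, \xs - \ww\ra| \le \frac{\ell_kR}{2}\|\ww - \vv_k\|^2$ and $\ell_kR \le 1$ by~\eqref{StepSize}.

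If $\vv_{k+1}$ were outside the ball, then $\|\ww - \xs\| = R$ and $\vv_{k+1} - \ww$ would be a positive multiple of $\ww - \xs$. As $\varphi_k \ge 0$ and $\MM_k \succ 0$, inequality~\eqref{Key} would give $E_k > \frac12R^2$, a contradiction. Hence $\ww = \vv_{k+1}$, and~\eqref{Key} reads $E_k \ge E_{k+1}$.
\end{proof}

The explicit rate of~\cite{Doikov26} follows with the schedule chosen there.

\begin{corollary}\label{CorMain}
With $R$ as above, $\alpha_k = \frac{(k+1)(k+2)}{3L_2R\,(k+3)}$, and $\beta_k = \frac{k}{k+4}$, method~\eqref{Method} satisfies
\[
f(\xx_k) - f^{\star} \;\le\; \frac{27L_2R^3}{2k(k+1)(k+2)}, \qquad k \ge 1.
\]
\end{corollary}

\begin{proof}
Take $A_k = \frac{k(k+1)(k+2)}{27L_2R}$. Then $a_{k+1} = \frac{(k+1)(k+2)}{9L_2R}$ and $\gamma_k = \frac{3}{k+3}$, so~\eqref{AlphaBeta} gives the stated parameters. Moreover, $\ell_kR = \frac{(k+1)(k+2)}{(k+3)^2} \le 1$. By Theorem~\ref{ThMain}, $f(\xx_k) - f^{\star} \le R^2/(2A_k)$.
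\end{proof}

\section{Inexact Composite Steps in Bregman Geometry}
\label{SecBregman}

The proof above only used that $\ww$ lies on the segment from $\xs$ to $\vv_{k+1}$, cut off at distance $R$. This makes sense in any norm.

Let $\V$ be a finite-dimensional real space with a norm $\|\cdot\|$ and dual norm $\|\cdot\|_*$. Suppose that the problem
\[
F^{\star} \;=\; \min_{\xx \in Q}\,\bigl[F(\xx) := f(\xx) + \psi(\xx)\bigr]
\]
has a solution $\xs$. Here $\psi$ is a proper closed convex function with domain $Q \subseteq \V$. The function $f$ is convex and twice differentiable near every point of $Q$. Its Hessian is $L_2$-Lipschitz on $Q$ in the operator norm from $\V$ to $\V^*$, so~\eqref{Taylor} holds on $Q$ with $\|\cdot\|_*$ on the left.

Let $d$ be differentiable and $1$-strongly convex on $Q$. Its Bregman divergence then satisfies
\begin{equation}\label{Bregman}
\beta_d(\xx;\yy) := d(\yy) - d(\xx) - \la\nabla d(\xx), \yy - \xx\ra \;\ge\; \tfrac12\|\yy - \xx\|^2.
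\end{equation}
Expanding the definition gives the three-point identity
\begin{equation}\label{ThreePoint}
\beta_d(\vv;\xx) = \beta_d(\ww;\xx) + \beta_d(\vv;\ww) + \la\nabla d(\ww) - \nabla d(\vv), \xx - \ww\ra.
\end{equation}

The general method starts from $\vv_0 = \xx_0 \in Q$ and keeps the formulas for $\yy_k$ and $\xx_{k+1}$ in~\eqref{Scheme}. For fixed $R > 0$ and $\theta \ge 0$, it accepts any $\vv_{k+1} \in Q$ and $\sg_{k+1} \in \partial\psi(\vv_{k+1})$ such that
\begin{equation}\label{Inexact}
\|\GG_k(\vv_{k+1})\|_* \;\le\; \tfrac{\theta\ell_k}{2}\min\bigl\{\|\vv_{k+1} - \vv_k\|^2,\, R^2\bigr\},
\end{equation}
where $\ell_k = a_{k+1}\gamma_k^2L_2$ as before, and
\[
\GG_k(\uu) := \nabla d(\uu) - \nabla d(\vv_k) + a_{k+1}\bigl[\nabla f(\yy_k) + \gamma_k\nabla^2 f(\yy_k)(\uu - \vv_k) + \sg_{k+1}\bigr].
\]
Exact steps correspond to $\theta = 0$. For $\theta = 1$, dividing~\eqref{Inexact} by $a_{k+1}$ gives criterion~(30) of~\cite{Doikov26}. In place of $\MM_k \succ 0$ we use the inequality
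\begin{equation}\label{Monotone}
\la\GG_k(\uu) - \GG_k(\uu'), \uu - \uu'\ra \;\ge\; \|\uu - \uu'\|^2, \qquad \uu, \uu' \in Q,
\end{equation}
which follows from~\eqref{Bregman} and $\nabla^2 f(\yy_k) \succeq 0$.

\begin{theorem}\label{ThGeneral}
Let $R^2 \ge 2\beta_d(\xx_0;\xs)$. Suppose that every step satisfies~\eqref{Inexact} and
\begin{equation}\label{StepSizeGeneral}
\frac{a_{k+1}^3}{A_{k+1}^2} \;\le\; \frac{1}{(1+\theta)L_2R}.
\end{equation}
Then, for all $k \ge 0$,
\[
E_k \;:=\; \beta_d(\vv_k;\xs) + A_k\bigl(F(\xx_k) - F^{\star}\bigr) \;\le\; \beta_d(\xx_0;\xs).
\]
\end{theorem}

\begin{proof}
Again we assume $E_k \le \frac12R^2$ and show that $E_{k+1} \le E_k$. If $\|\vv_{k+1} - \xs\| \le R$, let $\ww := \vv_{k+1}$. Otherwise, let $\ww$ be the point of the segment $[\xs, \vv_{k+1}] \subseteq Q$ at distance $R$ from $\xs$. Put
\[
\zz := \gamma_k\ww + (1-\gamma_k)\xx_k, \qquad r := \|\ww - \vv_k\|, \qquad \rho := \|\vv_{k+1} - \ww\|.
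\]

The convex function $\psi - \la\sg_{k+1}, \cdot\ra$ is minimized at $\vv_{k+1}$, so its value at $\ww \in [\xs, \vv_{k+1}]$ is at most its value at $\xs$. Together with the convexity of $\psi$ and $f$, this gives
\begin{align*}
A_k\psi(\xx_k) + a_{k+1}\psi(\xs) &\ge A_{k+1}\psi(\zz) + a_{k+1}\la\sg_{k+1}, \xs - \ww\ra,\\
A_kf(\xx_k) + a_{k+1}f(\xs) &\ge A_{k+1}f(\zz) + a_{k+1}\la\nabla f(\zz), \xs - \ww\ra.
\end{align*}
Add these inequalities to~\eqref{ThreePoint} with $\vv = \vv_k$ and $\xx = \xs$. The linear form paired with $\xs - \ww$ is
\[
\nabla d(\ww) - \nabla d(\vv_k) + a_{k+1}\bigl[\nabla f(\zz) + \sg_{k+1}\bigr].
\]
Since $\zz - \yy_k = \gamma_k(\ww - \vv_k)$, by~\eqref{Taylor} it differs from $\GG_k(\ww)$ by at most $\frac{\ell_k}{2}r^2$ in the dual norm. Using $\beta_d(\vv_k;\ww) \ge \frac12r^2$ and $\|\xs - \ww\| \le R$, we obtain
\begin{equation}\label{KeyGeneral}
E_k \;\ge\; \beta_d(\ww;\xs) + A_{k+1}\bigl(F(\zz) - F^{\star}\bigr) + \tfrac{1 - \ell_kR}{2}\,r^2 + \la\GG_k(\ww), \xs - \ww\ra.
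\end{equation}

We now bound the last term. If $\rho > 0$, then $\xs - \ww = \frac{R}{\rho}(\ww - \vv_{k+1})$, and~\eqref{Monotone} gives
\[
\la\GG_k(\ww) - \GG_k(\vv_{k+1}), \xs - \ww\ra \;\ge\; R\rho.
\]
This also holds when $\rho = 0$. Next, $m := \min\{\|\vv_{k+1} - \vv_k\|, R\}$ satisfies $m \le R$ and $m - r \le \rho$, so $m^2 - r^2 \le 2m(m - r) \le 2R\rho$. Therefore, by~\eqref{Inexact},
\[
\la\GG_k(\ww), \xs - \ww\ra \;\ge\; R\rho - R\,\|\GG_k(\vv_{k+1})\|_* \;\ge\; R\rho - \tfrac{\theta\ell_kR}{2}\bigl(r^2 + 2R\rho\bigr).
\]
Insert this into~\eqref{KeyGeneral}. Condition~\eqref{StepSizeGeneral} says that $(1+\theta)\ell_kR \le 1$, so the coefficient of $r^2$ is nonnegative and $1 - \theta\ell_kR \ge \frac{1}{1+\theta}$. Thus
\[
E_k \;\ge\; \beta_d(\ww;\xs) + A_{k+1}\bigl(F(\zz) - F^{\star}\bigr) + \frac{R\rho}{1+\theta}.
\]
If $\rho > 0$, then $\beta_d(\ww;\xs) \ge \frac12R^2$ and so $E_k > \frac12R^2$, a contradiction. Hence $\ww = \vv_{k+1}$ and $\zz = \xx_{k+1}$, and the right-hand side equals $E_{k+1}$.
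\end{proof}

For $\theta = 1$, this is \cite[Theorem~2]{Doikov26} with the step-size bound $\frac{2}{5L_2R}$ relaxed to $\frac{1}{2L_2R}$. For $\theta = 0$, it shows that exact composite steps admit the constant of Theorem~\ref{ThMain} in any norm. Dividing the schedule of Corollary~\ref{CorMain} by $1+\theta$ gives the rate.

\begin{corollary}
Let $R^2 \ge 2\beta_d(\xx_0;\xs)$ and $A_k = \frac{k(k+1)(k+2)}{27(1+\theta)L_2R}$. If every step satisfies~\eqref{Inexact}, then
\[
F(\xx_k) - F^{\star} \;\le\; \frac{27(1+\theta)L_2R^3}{2k(k+1)(k+2)}, \qquad k \ge 1.
\]
\end{corollary}

\section{Discussion}

In~\cite{Doikov26}, the step-size condition is explained as keeping each prox center in the region of quadratic convergence of a proximal subproblem. In the proof above it has a more elementary role: on the ball of radius $R$ around $\xs$, the prox term outweighs the Taylor error. Strong convexity of the Newton model then keeps the step inside this ball. The ball and the projection belong to the analysis only, and the algorithm is unchanged.

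The method still needs $L_2$ and $R$ in advance. Our argument does not address the questions raised in~\cite{Doikov26} of adapting to these constants, or of reaching $O(1/k^{7/2})$ with equally simple iterations.

\end{document}
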